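# Sharp Convergence Rates for Event-Triggered Interactive Convex Multi-Objective Optimization under Arbitrary Human Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*— A robot knows several convex objectives and minimizes a convex aggregate of them by asking a human for the gradient of her implicit cost, a nonnegative vector of weights. Ong and Cortés proved convergence of an event-triggered gradient flow when her delay is below a threshold that vanishes as the curvature of the objectives grows. We allow arbitrary unknown finite delays and any prescribed rest time, and we determine how much a query can achieve. For a strongly convex aggregate, let $\kappa$ be the Lipschitz constant of the weights times that of the objectives, divided by the strong convexity constant. Our first design never increases the cost and reduces the optimality gap by $(1+1/(2\kappa))^{-2}$ per query, whatever the curvature of the objectives. This factor is exactly minimax optimal among policies that never increase the cost. If the human's cost is itself convex, the exponent is within a factor of two of optimal. In that case a second design, which only promises never to exceed the initial cost, has an exponent of order $1/\sqrt\kappa$ per query for $\kappa\ge4$. This order is optimal for estimates with a constant prefactor under the same promise. When her cost is also globally smooth and nondecreasing, a third design replaces $\kappa$ by a condition number measured in the space of outcomes.**

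## I. Introduction

When a person supervises a robot with conflicting objectives, her attention is usually scarcer than the robot's computation. Every question takes time to answer, and she may need a pause before the next one. The robot also has to pass through the outcomes it asks about, so it cannot try out poor decisions freely. We ask how fast it can reach her preferred outcome under these restrictions.

*Literature review.* Our starting point is the work of Ong and Cortés [1]. Their robot follows a gradient flow with the human's last answer held fixed, and a trigger decides when to ask again. If the delay is small enough, the cost decreases, the interexecution times are bounded below, and the state converges. The journal sequel [2] also treats limits on the interaction frequency. Mere convergence under long delays can be obtained by halting the flow, so the substantive question is the rate. To our knowledge, no lower bounds or accelerated rates are available for this model.

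We also draw on first-order optimization. Sliding methods [3] and methods for nested problems [4] exploit the different costs or structures of the parts of an objective. The accelerated methods of [5], [6] extend to general convex models of the objective [7]. With globally valid constants, [7] would give an accelerated rate here for an auxiliary sequence, but that guarantee does not cover the query points, which our robot must visit. Rates at the query points of projected accelerated gradient descent were obtained recently in [8], for a smooth objective. Our second design modifies the iteration of [6] so as to control these points without any bound on the curvature of the objectives. Our third design adapts gradient extrapolation [9], in the optimistic averaging form of [10], [11], to a nonconvex set of attainable outcomes. Restarting on the basis of displacements is an idea of [12].

Known oracle lower bounds [13], [14] allow unrestricted queries and need a large dimension to force $\sqrt\kappa$ of them. Ours hold in dimension one because the robot must avoid overshooting. The same obstacle appears in optimization with monotone decisions [15].

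*Statement of Contributions.* We work with convex objectives, nonnegative weights and a convex aggregate (Assumption 2.1). Our designs converge for all finite delays and any rest time. They need neither a delay bound nor the strong convexity constant, and they solve convex programs between queries. There are three contributions.

First, Theorem 3.2 gives a trigger under which the cost never increases and, under strong convexity, the gap contracts by $(1+1/(2\kappa))^{-2}$ per query. A robot that never stops can come arbitrarily close to this factor. In contrast, the exponent that [1] guarantees per response time tends to zero as the curvature of the objectives grows.

Second, for a convex human cost, Theorem 4.5 gives accelerated convergence of the whole trajectory inside the initial sublevel set. Under strong convexity, relative accuracy $\varepsilon\le1/2$ takes $O((1+\sqrt\kappa)\log(1/\varepsilon))$ queries. For a globally smooth, nondecreasing cost, the bound involves only constants measured in the space of outcomes.

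Third, Theorem 5.1 gives lower bounds for all deterministic policies that keep the respective promises. The first rate is exactly optimal under Assumption 2.1, and the accelerated exponents have the optimal order for estimates with a constant prefactor.

*Notation.* Norms are Euclidean or spectral, and vector inequalities are componentwise. We write $J_f$ for the Jacobian of $f$, $[a,b]$ for a segment, and $a_+=\max\{a,0\}$. A function is $\gamma$-strongly convex if subtracting $\frac\gamma2\|x\|^2$ leaves it convex.

## II. Problem statement

Let $f:\mathbb R^n\to\mathbb R^m$ collect the objectives and let $c:\mathbb R^m\to\mathbb R$ be the human's implicit cost. Both are continuously differentiable. For an initial state $x_0$, set

$$V=c\circ f-\min(c\circ f),\qquad w=\nabla c\circ f,\qquad V_0=V(x_0),\qquad \mathcal S_0=\{x\mid V(x)\le V_0\}.$$

**Assumption 2.1 (Standing Hypotheses):** Each $f_i$ is convex. The function $V$ is convex and radially unbounded, with a unique minimizer $x^*$. On $\mathcal S_0$, the map $w$ is nonnegative and $L_c$-Lipschitz, and $\|J_f\|\le J_{\max}$. The robot knows $f$ and $\Lambda=L_cJ_{\max}>0$.

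The constants are those of [1]. Nonnegative weights mean that the human prefers smaller objectives. Such monotonicity is implicit in [1], since without it the minimizer need not be unique: take $f(x)=x^2$ and $c(y)=(y-1)^2$. We do not assume second derivatives, and $c$ need not be convex until Section IV. When $V$ is $\gamma$-strongly convex, we write $\kappa=\Lambda/\gamma$. Since $\nabla V=J_f^Tw$,

$$\|\nabla V(u)-J_f(u)^Tw(q)\|\le\Lambda\|u-q\|\qquad\text{for all }u,q\in\mathcal S_0.\tag{1}$$

Query $k$ is made at time $t_k$ about the current state $q_k=x(t_k)$. The answer $w(q_k)$ arrives at time $s_k=t_k+D_k$, where $D_k\in[0,\infty)$ is unknown. The human then rests for a prescribed time $T>0$, so we require $t_{k+1}\ge s_k+T$. The clock starts when the first answer is available, so $t_0=s_0=0$.

A *policy* is a deterministic rule that produces a continuous trajectory and query times from the known data and the answers received so far. It is *monotone* on a class of problems if $V(x(t))$ is nonincreasing on each of them. It is *safe* if $x(t)\in\mathcal S_0$ for all $t$ on each of them.

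For comparison, we recall the result of [1] for the flow $\dot x=-J_f(x)^Tw(q_k)$. Fix $\sigma\in(0,1)$, and let $\beta=m\max_{i,\mathcal S_0}\|\nabla^2f_i\|\max_{\mathcal S_0}\|w\|$ and $\tau_\sigma=\beta^{-1}\ln(1+\beta\sigma/\Lambda)$. Suppose that the delays have a known bound $D$ with

$$\Big(\frac{1+\sigma}{1-\sigma}\Big)^2(e^{\beta D}-1)<e^{\beta(\tau_\sigma-D)}-1.\tag{2}$$

Then the trigger of [1] ensures $\dot V\le-\frac{1-\sigma}{(1+\sigma)^2}\|\nabla V\|^2$. Under strong convexity, $V(x(t))\le V_0e^{-r_\sigma t}$ with $r_\sigma=2\gamma(1-\sigma)/(1+\sigma)^2$.

Condition (2) implies $\Lambda D<\sigma(1-\sigma)^2/(1+\sigma)^2$ and $2D<\tau_\sigma$. The function $2\sigma(1-\sigma)^3/(1+\sigma)^4$ is largest at $\sigma=1/7$. Hence the exponent guaranteed per response time satisfies

$$r_\sigma D\le\min\Big\{\frac{27}{256\,\kappa},\ \frac\gamma\beta\ln\Big(1+\frac\beta\Lambda\Big)\Big\}.\tag{3}$$

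Rescaling the speed of the flow leaves this product unchanged. Our goal is to replace (3) by the best possible exponent.

## III. Monotone Trigger Design under Arbitrary Delay

After each answer, the robot computes a segment along which descent is certain. It asks again before reaching the end and uses part of the remainder while the human thinks.

Fix $\eta\in[0,1/4)$. At time $s_k$, let $z_k=x(s_k)$ and $r_k=\|z_k-q_k\|$, and compute

$$p_k=\arg\min_u\Big\{\langle w(q_k),f(u)\rangle+\frac\Lambda2\big(\|u-z_k\|+r_k\big)^2\Big\},\qquad d_k=p_k-z_k.\tag{4}$$

This program is strongly convex when $q_k\in\mathcal S_0$. If $d_k=0$, the robot halts for good. Otherwise it moves and queries according to

$$x(t)=z_k+\varphi(t-s_k)d_k,\qquad s_k\le t\le s_{k+1},\tag{5}$$

$$t_{k+1}=\min\{t\ge s_k\mid\|x(t)-z_k\|=(1-3\eta)\|d_k\|\}.\tag{6}$$

Here $\varphi(\tau)=(1-3\eta)\tau/T$ for $\tau\le T$. For $\tau>T$ we set

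$$\varphi(\tau)=1-2\eta-\eta\exp\Big(-\frac{(1-3\eta)(\tau-T)}{\eta T}\Big)$$

if $\eta>0$, and $\varphi(\tau)=1$ if $\eta=0$. Thus $t_{k+1}=s_k+T$, which respects the rest time and excludes Zeno behavior. Whatever the delay, $r_{k+1}\le\eta\|d_k\|$.

**Proposition 3.1 (Descent along the Segment):** Suppose that $q_k,z_k\in\mathcal S_0$ and $d_k\ne0$, and let $\hat d=d_k/\|d_k\|$. Then $[z_k,p_k]\subset\mathcal S_0$ and

$$\langle\nabla V(x),\hat d\rangle\le-\Lambda\|p_k-x\|\qquad\text{for all }x\in[z_k,p_k].\tag{7}$$

Moreover, $g=\nabla V(p_k)$ and $\alpha=-\langle g,\hat d\rangle$ satisfy

$$\|g\|^2\le2\Lambda(\|d_k\|+r_k)\,\alpha.\tag{8}$$

*Proof:* Optimality in (4) gives $J_f(p_k)^Tw(q_k)=-\Lambda(\|d_k\|+r_k)\hat d$. The function $\langle w(q_k),f\rangle$ is convex, so its derivative in the direction $\hat d$ is at most $-\Lambda(\|d_k\|+r_k)$ on the whole segment. Since $\|x-q_k\|\le\|x-z_k\|+r_k$, inequality (1) gives (7) at every point of the segment that lies in $\mathcal S_0$.

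These points form a closed subsegment $[z_k,x']$. If $x'\ne p_k$, then (7) at $x'$ shows that $V$ keeps decreasing beyond $x'$, a contradiction. Hence $x'=p_k$.

Finally, (1) at $p_k$ gives $\|g+\Lambda(\|d_k\|+r_k)\hat d\|\le\Lambda(\|d_k\|+r_k)$. Squaring yields (8). ∎

**Theorem 3.2 (Monotone Convergence for All Delays):** Under Assumption 2.1, for every $T>0$ and all finite delays, the design (4)–(6) is monotone and $x(t)\to x^*$. If $\eta>0$ and $x_0\ne x^*$, the robot never stops and $V(x(t))$ is strictly decreasing. If $V$ is $\gamma$-strongly convex, then

$$V(x(t))\le\rho_\eta^{\,k}\,V_0\qquad\text{for all }t\ge s_k.\tag{9}$$

Here $\rho_0=(1+\frac1{2\kappa})^{-2}$, and $\rho_\eta<1$ is the positive root of $\rho^2=(1-4\eta)\rho_0\rho+4\eta$. In particular, $\rho_\eta\to\rho_0$ as $\eta\to0$.

*Proof:* Monotonicity follows from Proposition 3.1 by induction on $k$.

Suppose that $d_k=0$. Optimality in (4) gives $\|J_f(z_k)^Tw(q_k)\|\le\Lambda r_k$, so $\|\nabla V(z_k)\|\le2\Lambda r_k$ by (1). If $k=0$ or $\eta=0$, then $r_k=0$ and $z_k=x^*$. In the remaining case, (7) on the previous segment gives

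$$\|\nabla V(z_k)\|\ge\Lambda\|p_{k-1}-z_k\|>2\Lambda\eta\|d_{k-1}\|\ge2\Lambda r_k,$$

a contradiction. So the robot halts only at $x^*$, and it never halts if $\eta>0$ and $x_0\ne x^*$. In that case $\varphi'>0$ and $\varphi<1$, so (7) gives strict decrease. It remains to consider steps with $d_k\neq0$.

Let $v_k=V(z_k)$ and $\Delta_k=v_k-V(p_k)$. Set $d_{-1}=0$, $\Delta_{-1}=0$ and $v_{-1}=v_0$. Integration of (7) and convexity of $V$ give, respectively,

$$\Delta_k\ge\frac\Lambda2\|d_k\|^2,\qquad v_k-v_{k+1}\ge(1-3\eta)\Delta_k.\tag{10}$$

Hence $\Delta_k$, $d_k$ and $r_k$ tend to zero, and so does $\nabla V(p_k)$ by (8). Therefore $v_k\le\Delta_k+\|\nabla V(p_k)\|\operatorname{diam}\mathcal S_0\to0$. Monotonicity and compactness of $\mathcal S_0$ give $x(t)\to x^*$.

Now assume strong convexity. Take $g$ and $\alpha$ as in (8), and let $h=(\|g\|-2\Lambda r_k)_+$. Since $0\le\alpha\le\|g\|$, inequality (8) implies $h\|g\|\le2\Lambda\|d_k\|\alpha$. It follows that $h^2\le2\Lambda\|d_k\|\alpha$ and $h\le2\Lambda\|d_k\|$. Strong convexity at $p_k$ then gives

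$$\Delta_k\ge\alpha\|d_k\|+\frac\gamma2\|d_k\|^2\ge\Big(\frac1{2\Lambda}+\frac\gamma{8\Lambda^2}\Big)h^2=\frac{1-\rho_0}{\rho_0}\,\frac{h^2}{2\gamma}.$$

It also gives $V(p_k)\le\|g\|^2/(2\gamma)$. We have $\|g\|\le h+\eta b$ with $b=2\Lambda\|d_{k-1}\|$, and $(h+\eta b)^2\le h^2/(1-\eta)+\eta b^2$. Using (10),

$$V(p_k)\le\frac{\rho_0}{1-\rho_0}\,\frac{\Delta_k}{1-\eta}+4\eta\kappa\Delta_{k-1}.$$

Add $\Delta_k$ and use Bernoulli's inequality $\kappa(1-\rho_0)\le1$ to obtain

$$(1-\rho_0)v_k\le\frac{\Delta_k}{1-\eta}+4\eta\Delta_{k-1}.$$

Since $1-4\eta\le(1-\eta)(1-3\eta)$, this and (10) yield

$$(1-4\eta)(1-\rho_0)v_k\le(v_k-v_{k+1})+4\eta(v_{k-1}-v_k).$$

Equivalently, $v_{k+1}\le(1-4\eta)\rho_0v_k+4\eta v_{k-1}$. The two coefficients sum to less than one, so $\rho_\eta<1$. The bound $v_k\le\rho_\eta^kV_0$ holds for $k=-1,0$, and hence for all $k$ by induction. Monotonicity gives (9). ∎

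With $\eta=0$ and delays at most $D$, the exponent gained in each period $D+T$ is $2\ln(1+\frac1{2\kappa})$. This exceeds $0.8/\kappa$ for $\kappa\ge1$ and, unlike (3), does not involve $\beta$. The contraction per query does not rely on fast motion. It holds for every $T$, and (7) gives $\|\dot x\|\le\|\nabla V(z_k)\|/(\Lambda T)$.

## IV. Accelerated Trigger Design within the Initial Sublevel Set

In this section $c$ is convex, and we ask for safety in place of monotonicity. Safety protects the human, and it also keeps the robot in the region where (1) is valid.

After each answer, the robot computes a waypoint and travels to it along a segment in time $T$. Arrival triggers the next query, and the robot holds its position until the answer comes. Again $t_{k+1}=s_k+T$.

Waypoints are grouped into stages. A *stage* of length $N$ from $\zeta\in\mathcal S_0$ consists of points $\xi_0=\zeta,\xi_1,\dots,\xi_N$, where $\xi_i$ is computed from the answers at $\xi_0,\dots,\xi_{i-1}$. We construct two kinds of stage. For a suitable map $\Phi$ and constant $M$, each satisfies

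$$V(\xi_i)\le V(\zeta)\qquad\text{for }0\le i\le N,\tag{11}$$

$$\omega V(\xi_N)\le\frac M{N^2}\big\|\Phi(\zeta)-(1-\omega)\Phi(\xi_N)-\omega\Phi(x^*)\big\|^2\qquad\text{for }0<\omega\le1.\tag{12}$$

### A. Stages in the state space

For $q\in\mathcal S_0$, define the strongly convex model

$$Q_q(u)=V(q)+\langle w(q),f(u)-f(q)\rangle+\frac\Lambda2\|u-q\|^2.$$

The answer at $q$ determines $Q_q$ up to an additive constant.

**Lemma 4.1 (Validity of the Model):** If $q\in\mathcal S_0$ and $Q_q(u)\le V_0$, then $V(u)\le Q_q(u)$.

*Proof:* Integrating (1) along segments shows that $V\le Q_q$ on $\mathcal S_0$. Suppose that $u\notin\mathcal S_0$, and let $u'$ be the last point of $[q,u]$ in $\mathcal S_0$, so that $V(u')=V_0$. If $u'\ne q$, strict convexity gives $Q_q(u')<V_0=V(u')$, a contradiction. If $u'=q$, then $Q_q(u)\le Q_q(q)$. Strict convexity then gives $\langle\nabla V(q),u-q\rangle=\langle\nabla Q_q(q),u-q\rangle<0$, contradicting the choice of $u'$. ∎

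Let $a_1=1$ and define $a_{i+1}>1$ by $a_{i+1}(a_{i+1}-1)=a_i^2$. Then $a_{i+1}\ge a_i+\frac12$, so $a_i\ge(i+1)/2$. Put $\theta_i=(a_i-1)/a_{i+1}$ and $\lambda_i=a_i/a_{i+1}$, and note that $\theta_i^2\le\lambda_i\le1$.

Starting from $p_0=\xi_0=\zeta$, write $Q_i=Q_{\xi_{i-1}}$ and compute

$$p_i=\arg\min Q_i,\qquad B_i(u)=Q_i(u)-Q_i(p_i)-\frac\Lambda2\|u-p_i\|^2,\qquad\bar p_i=p_i+\theta_i(p_i-p_{i-1}).$$

The waypoints are

$$\xi_i=\arg\min_u\Big\{\lambda_iB_i(u)+\frac\Lambda2\|u-\bar p_i\|^2\Big\}\quad(1\le i<N),\qquad\xi_N=p_N.\tag{13}$$

The usual accelerated method would query at $\bar p_i$, where a sharply curved objective can be very large. The term $\lambda_iB_i$ prevents this without an extra query.

**Proposition 4.2 (State-Space Stage):** Under Assumption 2.1 with $c$ convex, the stage (13) is well defined and satisfies (11) and (12) with $\Phi(x)=x$ and $M=2\Lambda$.

*Proof:* Suppose that $\xi_{i-1}\in\mathcal S_0$, and let $U_i=Q_i(p_i)$. The function $B_i$ is convex and vanishes at $p_i$ together with its gradient, so $B_i\ge0$. Convexity of $c$ gives, for all $u$,

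$$U_i+B_i(u)+\frac\Lambda2\|u-p_i\|^2=Q_i(u)\le V(u)+\frac\Lambda2\|u-\xi_{i-1}\|^2.\tag{14}$$

For $i<N$, strong convexity in (13) gives, for all $u$,

$$\lambda_iB_i(\xi_i)+\frac\Lambda2\|u-\xi_i\|^2\le\lambda_iB_i(u)+\frac\Lambda2\|u-\bar p_i\|^2.\tag{15}$$

Let $E_i=U_i+\frac\Lambda2\|p_i-p_{i-1}\|^2$. By (14) at $u=\zeta$, we have $E_1\le V(\zeta)$. Assume that $\xi_{i-1}\in\mathcal S_0$ and $E_i\le V(\zeta)$. Lemma 4.1 gives $V(p_i)\le U_i$. If $i<N$, take $u=p_i$ in (15) and use $\theta_i^2\le\lambda_i\le1$ to get

$$Q_i(\xi_i)=U_i+B_i(\xi_i)+\frac\Lambda2\|\xi_i-p_i\|^2\le E_i.$$

By Lemma 4.1, $V(\xi_i)\le V(\zeta)$. So (14) holds for the index $i+1$, and at $u=p_i$ it gives

$$E_{i+1}\le U_i+\frac\Lambda2\|p_i-\xi_i\|^2\le E_i.$$

This completes the induction and proves (11).

Next fix $u$ and define

$$W_i=a_i^2\big(U_i-V(u)\big)+a_iB_i(u)+\frac\Lambda2\|a_ip_i-(a_i-1)p_{i-1}-u\|^2.$$

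By (14), $W_1\le\frac\Lambda2\|u-\zeta\|^2$. For $i<N$, put $a=a_{i+1}$ and $\bar u=((a-1)p_i+u)/a$. For every $v$,

$$a(a-1)\|p_i-v\|^2+a\|u-v\|^2=a^2\|\bar u-v\|^2+(a-1)\|p_i-u\|^2.$$

Take (14) for the index $i+1$ at the points $p_i$ and $u$, and add with weights $a(a-1)$ and $a$. The identity, together with $B_{i+1}(p_i)\ge0$ and $V(p_i)\le U_i$, gives

$$W_{i+1}\le a_i^2\big(U_i-V(u)\big)+\frac{\Lambda a^2}2\|\bar u-\xi_i\|^2.$$

Bound the last term by (15) at $\bar u$. Convexity gives $a^2\lambda_iB_i(\bar u)\le a_iB_i(u)$, and $a(\bar p_i-\bar u)=a_ip_i-(a_i-1)p_{i-1}-u$. Hence $W_{i+1}\le W_i$, and

$$V(\xi_N)\le U_N\le V(u)+\frac{2\Lambda}{(N+1)^2}\|u-\zeta\|^2\qquad\text{for all }u.$$

Choosing $u=(1-\omega)\xi_N+\omega x^*$, for which $V(u)\le(1-\omega)V(\xi_N)$, proves (12). ∎

### B. Stages in the outcome space

The constant $\Lambda$ still depends on how the task is parametrized. We can remove this dependence under the following hypothesis.

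**(H)** On $\mathbb R^m$, the cost $c$ is convex and nondecreasing, and $\nabla c$ is Lipschitz with a known constant $L>0$.

The set $\mathcal K=\{y\mid y\ge f(x)\text{ for some }x\}$ is convex. It is also closed: if $f(x_j)\le y_j\to y$, then $c(f(x_j))\le c(y_j)$ is bounded above, so $(x_j)$ has a convergent subsequence. Points of $\mathcal K$ need not be attainable, and the human is asked only about attained outcomes.

Let $\ell_i$ be the affine tangent of $c$ at $f(\xi_i)$. The answer at $\xi_i$ determines it up to a constant. Set

$$\psi_0(y)=2L\|y-f(\zeta)\|^2,\qquad\psi_1=\psi_0+\ell_0,\qquad\psi_i=\psi_{i-1}+i\ell_i\quad(i\ge2).$$

For $i=1,\dots,N$, compute $y_i$, choose any $u_i$ with $f(u_i)\le y_i$, and define $\xi_i$ by

$$y_i=\arg\min_{y\in\mathcal K}\{\psi_{i-1}(y)+i\ell_{i-1}(y)\},\qquad\xi_i=\frac{(i-1)\xi_{i-1}+2u_i}{i+1}.\tag{16}$$

**Proposition 4.3 (Outcome-Space Stage):** Under Assumption 2.1 and (H), the stage (16) satisfies (11) and (12) with $\Phi=f$ and $M=4L$.

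*Proof:* Let $A_i=i(i+1)/2$ and $\psi_i^*=\min_{\mathcal K}\psi_i$. We show by induction that $A_ic(f(\xi_i))\le\psi_i^*$. For $i=1$, monotonicity and smoothness give $c(f(\xi_1))\le c(y_1)\le\psi_1(y_1)=\psi_1^*$.

For $i\ge2$, let $b=w(\xi_i)-w(\xi_{i-1})$. The function minimized in (16) is $4L$-strongly convex. Hence, for $y\in\mathcal K$,

$$\psi_i(y)\ge\psi_{i-1}(y_i)+i\ell_i(y_i)+i\langle b,y-y_i\rangle+2L\|y-y_i\|^2\ge\psi_{i-1}^*+i\ell_i(y_i)-\frac{i^2\|b\|^2}{8L}.$$

A convex function with $L$-Lipschitz gradient satisfies $c(y)\ge c(y')+\langle\nabla c(y'),y-y'\rangle+\|\nabla c(y)-\nabla c(y')\|^2/(2L)$, see [5, Theorem 2.1.5]. Thus

$$c(f(\xi_{i-1}))\ge\ell_i(f(\xi_{i-1}))+\frac{\|b\|^2}{2L}.$$

Since $A_{i-1}\ge i^2/4$, the induction hypothesis yields

$$\psi_i^*\ge A_{i-1}\ell_i(f(\xi_{i-1}))+i\ell_i(y_i)\ge A_i\ell_i(f(\xi_i))=A_ic(f(\xi_i)).$$

The second inequality holds because $\ell_i$ is affine and nondecreasing, and $A_{i-1}f(\xi_{i-1})+iy_i\ge A_if(\xi_i)$ by convexity of the objectives. This completes the induction.

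Since $\psi_i\le\psi_0+A_ic$, we obtain

$$c(f(\xi_i))\le c(y)+\frac{4L}{i^2}\|y-f(\zeta)\|^2\qquad\text{for all }y\in\mathcal K.$$

Taking $y=f(\zeta)$ gives (11). Taking $i=N$ and $y=(1-\omega)f(\xi_N)+\omega f(x^*)$ gives (12), by convexity of $c$. ∎

### C. Triggering longer stages

Stage $j$ has length $N_j$ and leads from $\zeta_j$ to $\zeta_{j+1}$, with $\zeta_0=x_0$. The robot cannot measure $V$, but it can measure $\delta_j=\|\Phi(\zeta_{j+1})-\Phi(\zeta_j)\|$. Set $N_0=N_1=1$ and, for $j\ge1$,

$$N_{j+1}=\begin{cases}N_j&\text{if }\delta_j\le\delta_{j-1}/2,\\2N_j&\text{otherwise.}\end{cases}\tag{17}$$

**Lemma 4.4 (Number of Queries):** Let the stages satisfy (11), (12) and (17). Suppose that $\|\Phi(\zeta_j)-\Phi(x^*)\|\le R$ for all $j\ge j_0$. For $\varepsilon>0$, put $\bar N=R\sqrt{M/\varepsilon}$. Then each stage $j\ge j_0$ with $V(\zeta_{j+1})>\varepsilon$ has length less than $\bar N$, and these stages have total length at most $20\bar N$.

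*Proof:* The first claim is (12) with $\omega=1$. The sequences $N_j$ and $V(\zeta_j)$ are monotone, so those stages in question that share a length $N$ are consecutive. Suppose that $j,\dots,j+b-1$ are such stages, with $b\ge2$, and let $\omega=2^{2-b}$. Rule (17) gives $\delta_{j+b-2}\le\omega\delta_j\le2\omega R$. By (12) for stage $j+b-2$,

$$\omega\varepsilon<\frac M{N^2}(\delta_{j+b-2}+\omega R)^2\le\frac{9M\omega^2R^2}{N^2}.$$

Hence $b\le6+2\log_2(\bar N/N)$, a bound that also holds for $b=1$. All lengths are powers of two, and each interval $[2^{-i-1}\bar N,2^{-i}\bar N)$ contains at most one of them. The total length is therefore at most $\bar N\sum_{i\ge0}(8+2i)2^{-i}=20\bar N$. ∎

**Theorem 4.5 (Safe Accelerated Convergence for All Delays):** Let Assumption 2.1 hold with $c$ convex. Use rule (17) either with the stages (13) and $(\Phi,M)=(\mathrm{id},2\Lambda)$ or, under (H), with the stages (16) and $(\Phi,M)=(f,4L)$. For every $T>0$ and all finite delays, the design is safe and $x(t)\to x^*$. Moreover:

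(i) Let $R_0=\max_{x\in\mathcal S_0}\|\Phi(x)-\Phi(x^*)\|$. If $k\ge22R_0\sqrt{M/\varepsilon}+1$, then $V(x(t))\le\varepsilon$ for all $t\ge t_k$.

(ii) Suppose that $V(x)\ge\frac\mu2\|\Phi(x)-\Phi(x^*)\|^2$ on $\mathcal S_0$ for some $\mu>0$, which the robot need not know. Then

$$V(x(t))\le V_0\,e^{-2\lfloor k/N^*\rfloor}\quad\text{for all }t\ge t_k,\qquad N^*=\big\lceil100\sqrt{M/\mu}\,\big\rceil.\tag{18}$$

*Proof:* By (11) and convexity of $V$, we have $V(x(t))\le V(\zeta_j)$ from the moment the robot reaches $\zeta_j$. This proves safety.

For (i), apply Lemma 4.4 with $j_0=0$ and $R=R_0$. The first stage that ends with $V\le\varepsilon$ has length at most $\max\{1,2\bar N\}$, so it ends after at most $22\bar N+1$ answers. Convergence follows.

For (ii), let $\chi=\sqrt{2M/\mu}$ and $\varrho_j=\|\Phi(\zeta_j)-\Phi(x^*)\|$. By (12) with $\omega=1$, we have $\varrho_{j+1}\le\chi\varrho_j/N_j$. If $N_{j-1}\ge4\chi$, it follows that $\delta_{j-1}\ge3\varrho_j$ and $\delta_j\le\frac54\varrho_j$, so $N_{j+1}=N_j$. Any doubling therefore produces $N_{j+1}\le4N_{j-1}<16\chi$. Thus every stage has length at most $\max\{1,16\chi\}$.

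Now start from any $\zeta_{j_0}$ with $v=V(\zeta_{j_0})>0$. Apply Lemma 4.4 with $R=\sqrt{2v/\mu}$ and $\varepsilon=v/e^2$, so that $\bar N=e\chi$. If $16\chi<1$, then $\bar N<1$, and the next stage has length one and ends with $V\le v/e^2$. Otherwise some stage ends with $V\le v/e^2$ within $(20e+16)\chi\le N^*$ answers. Iterating gives (18). ∎

If $V$ is $\gamma$-strongly convex, the state-space design has $N^*\le\lceil142\sqrt\kappa\rceil$. The outcome-space design has $N^*=\lceil200\sqrt{L/\mu}\rceil$. Its growth condition holds whenever $c$ is $\mu$-strongly convex on the convex hull of $f(\mathcal S_0)$, because

$$\langle w(x^*),f(x)-f(x^*)\rangle\ge\langle\nabla V(x^*),x-x^*\rangle=0.$$

In that case the rate depends only on the conditioning of the human's cost on that set. We have not optimized the constants. If $\mu$ is known, stages of fixed length $\lceil e\chi\rceil$ give (18) with $N^*=\lceil e\chi\rceil$, directly from (12).

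## V. Limits on Any Trigger Design

Let $\mathcal C$ be the class of problems satisfying Assumption 2.1 with a given $\Lambda$, with $x_0\ne x^*$, and with $V$ strongly convex with a given constant $\gamma$. Let $\mathcal C_{\rm cvx}$ be the subclass in which $c$ is convex. Suppose that every answer after the initial one takes time $D>0$, and put $P=D+T$. Policies may know all these constants.

**Theorem 5.1 (Lower Bounds):** For every integer $k\ge0$, the following hold, already with $n=1$ and $m=2$.

(i) A policy that is monotone on $\mathcal C$ has $\sup_{\mathcal C}V(x(kP))/V_0\ge(1+\frac1{2\kappa})^{-2k}$.

(ii) A policy that is monotone on $\mathcal C_{\rm cvx}$ has $\sup_{\mathcal C_{\rm cvx}}V(x(kP))/V_0\ge(1+\frac1\kappa)^{-2k}$.

(iii) A policy that is safe on $\mathcal C_{\rm cvx}$ has $\sup_{\mathcal C_{\rm cvx}}V(x(kP))/V_0\ge\cos^2(2k/\sqrt\kappa)$, provided that $k\le\pi\sqrt\kappa/4$.

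Part (iii) also holds, with $L/\mu$ in place of $\kappa$, for the problems satisfying (H) and the growth condition for $\Phi=f$ with a given ratio $L/\mu$. If the human needs no rest and accepts arbitrarily many overlapping queries, all bounds hold with $P=D$.

*Proof:* We construct problems that give identical answers along the path travelled so far, but differ just ahead of it.

Fix $\lambda\in(0,\Lambda)$. Let $\nu=\lambda$ for (i) and $\nu=0$ otherwise, and put $H=\lambda+\nu$. Take $x_0=1$, $F(x)=(\gamma+\nu)x^2/2$, and

$$f(x)=\frac1{\sqrt2}\begin{bmatrix}F(x)+Jx\\F(x)-Jx\end{bmatrix},\qquad c(y)=\frac{y_1+y_2}{\sqrt2}+G\Big(\frac{y_1-y_2}{\sqrt2J}\Big).\tag{19}$$

Here $J\ge5\lambda$ is so large that $\sqrt{J^2+(\gamma+\nu)^2}\le J\Lambda/\lambda$. Then $c\circ f=F+G$ and $w=(1+G'/J,\ 1-G'/J)^T/\sqrt2$.

The *base problem* has $G(x)=-\nu x^2/2$, so that $V(x)/V_0=x^2$. For $b\in(0,1]$, *problem $b$* has

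$$G(x)=-\frac\nu2x^2+H\int_0^{b-x}\min\{\tau_+,2\}\,d\tau.$$

In all these problems $c\circ f$ is $\gamma$-strongly convex, is at least $\gamma x^2/2$, and equals $\gamma/2$ at $x_0$. Hence $\mathcal S_0\subset[-1,1]$. On this interval, problem $b$ has

$$c(f(x))=\frac\gamma2x^2+\frac H2(b-x)_+^2.\tag{20}$$

The derivative $G'$ has slopes in $\{-\nu,\lambda\}$, and $|G'|\le5\lambda$ on $[-1,1]$. So Assumption 2.1 holds with the common constants $L_c=\lambda/J$ and $J_{\max}=J\Lambda/\lambda$. If $\nu=0$, then $c$ is convex.

Run the policy on the base problem. Its answer times satisfy $s_k\ge kP$, where $s_k=\infty$ if query $k$ is never made. Suppose that $x(t)\ge b$ for all $t\le s_k$. Then answers $0,\dots,k$ are the same in problem $b$, so the two trajectories coincide up to time $s_{k+1}$. Until then, the base trajectory must also be monotone, or safe, for problem $b$. With overlapping queries the same statement holds with $s_k=kD$, because every answer received before $(k+1)D$ was requested by time $kD$.

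*Parts (i) and (ii).* The minimizer of (20) is $b/(1+\gamma/H)$. A continuous trajectory from $1$ cannot pass it without increasing (20). Starting from $b=1$, induction gives $x(t)\ge(1+\gamma/H)^{-k}$ for $t\le s_k$. Square this and let $\lambda\uparrow\Lambda$, with $H=2\lambda$ for (i) and $H=\lambda$ for (ii).

*Part (iii).* Let $\vartheta=\arctan\sqrt{\gamma/\lambda}$. We claim that $x(t)\ge\cos(2k\vartheta)$ for $t\le s_k$, as long as $2k\vartheta\le\pi/2$. This holds for $k=0$. Assume it for $k$, where $2(k+1)\vartheta\le\pi/2$, and take $b=\cos(2k\vartheta)$. For $t\le s_{k+1}$, write $x(t)=\cos a$ with $a\in[0,\pi]$. Safety for (20) gives $b-\cos a\le\tan\vartheta\,\sin a$. Therefore

$$\cos(a-\vartheta)\ge\cos(2k\vartheta)\cos\vartheta\ge\cos\big((2k+1)\vartheta\big),$$

so $a\le2(k+1)\vartheta$. This proves the claim. For $k<\pi\sqrt\kappa/4$, part (iii) follows from $\vartheta\le\sqrt{\gamma/\lambda}$ on letting $\lambda\uparrow\Lambda$. The case $k=\pi\sqrt\kappa/4$ is trivial.

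Finally, when $\nu=0$ we have $|G'|\le2\lambda$ on all of $\mathbb R$. So (H) holds with $L=\lambda/J^2$, and the growth condition holds with $\mu=\gamma/J_{\max}^2$. Then $\lambda/\gamma=(L/\mu)(\lambda/\Lambda)^2$. Choose $\gamma$ to give the prescribed ratio $L/\mu$, and let $\lambda\uparrow\Lambda$ in the claim above. ∎

**Corollary 5.2 (Optimal Rates):** For all $D,T>0$ and every integer $k\ge0$,

$$\min_{\text{policies monotone on }\mathcal C}\ \sup_{\mathcal C}\ \frac{V(x(kP))}{V_0}=\Big(1+\frac1{2\kappa}\Big)^{-2k}.$$

On $\mathcal C_{\rm cvx}$, the exponent of this rate is at least half the optimal exponent for monotone policies. If $\kappa\ge4$ and a safe policy guarantees $V(x(t))\le CV_0e^{-rt}$ for all $t\ge0$ on $\mathcal C_{\rm cvx}$, then

$$r\le\frac{4\ln(4C)}{P\sqrt\kappa}.$$

The state-space design attains $C=e^2$ and $r=2/(P\lceil142\sqrt\kappa\rceil)$.

*Proof:* Our designs have $s_k=kP$. The first two claims follow from Theorem 3.2 with $\eta=0$, Theorem 5.1(i) and (ii), and the inequality $1+\frac1\kappa\le(1+\frac1{2\kappa})^2$. For the third, take $k=\lfloor\sqrt\kappa/2\rfloor\ge\sqrt\kappa/4$ in Theorem 5.1(iii), which gives $Ce^{-rkP}\ge\cos^21>1/4$. The last claim follows from (18). ∎

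The same argument shows that the outcome-space exponent has the optimal order when $L/\mu\ge4$.

Our designs do not retain the pointwise inequality $\dot V\le-a\|\nabla V\|^2$ of [1], and for long delays no policy can. On $\mathcal C_{\rm cvx}$ that inequality would imply monotonicity and $V(x(t))\le V_0e^{-2a\gamma t}$. Theorem 5.1(ii) then forces $P\le1/(a\Lambda)$.

## VI. Examples

The first example shows that the gain over (3) can be arbitrarily large at a fixed $\kappa$. In (19), take $x\in\mathbb R^2$, replace $Jx$ by $Jx_1$, and let $F(x)=(\gamma x_1^2+hx_2^2)/2$ with $h\ge\gamma$. Let $G$ be convex with $\lambda$-Lipschitz derivative. For each $h$, Assumption 2.1 holds with $\Lambda=2\lambda$ once $J$ is large, while $\beta\ge\sqrt2h$. The exponent (3) is then $O(h^{-1}\ln h)$ as $h\to\infty$. The rates of Theorem 3.2 and of the state-space design do not change.

The second example is an anisotropic version of the coverage task in [1]. Let $f_i(x)=\|Ax-b_i\|^2$ for $i=1,2$, with $A=\operatorname{diag}(1,h)$ and $Ax_0$ a fixed nonoptimal point. Let $c(y)=\sum_i\ln(1+e^{y_i})$. Both $L_c$ and $J_{\max}$ grow at least linearly in $h$ while $\gamma$ stays bounded, so $\kappa$ grows at least quadratically. However, $f(\mathcal S_0)$ does not depend on $h$, and (H) holds with $L=1/4$. The outcome-space design therefore has the same guarantee for every $h$.

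## VII. Conclusions

Under Assumption 2.1 and strong convexity, we have found the exact worst-case rate at which a robot can approach the human's preferred outcome without ever raising her cost, for any constant delay and rest time. For convex costs, requiring only that the initial cost never be exceeded improves the optimal exponent from order $1/\kappa$ to order $1/\sqrt\kappa$.

Three questions remain. One is the factor of two for monotone policies when $c$ is convex. Another is whether a monotone policy can have a rate of order $\mu/L$ for all objectives. The last is the best safe query count at very high accuracy for a fixed number of objectives, since our lower bound constrains estimates with a constant prefactor and does not exclude a faster final phase.
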